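# The Control Authority Needed to Hold a Prescribed Sliding Bound with a Suspended Payload

Claude

*Autonomous unpublished manuscript*

## Abstract

Saturated sliding-mode designs for payload transfer treat the load as a bounded external disturbance, and their feasibility conditions do not involve the prescribed bound $\varepsilon$ on the sliding variable. This study shows that no such condition can cover an undamped swinging load. The plant is a planar Cartesian manipulator that starts at rest and carries a mass $m$ on a rigid link of length $\ell$. References are bounded in position and velocity, and have acceleration at most $a$. As $\varepsilon\to0$, the least actuator force with which a deterministic causal controller can hold the bound for all references is $(1+o(1))\,m\ell a^2/\varepsilon^2$. Finitely many barrier resets do not lower this value, and a saturated PD law attains it. Any fixed preview of the reference leaves the order $\varepsilon^{-2}$ unchanged. With full preview and a known model, the least force is of order exactly $\varepsilon^{-1}$ if the bound must hold from the start, and is bounded if one transient is allowed. The $\varepsilon^{-1}$ upper bound rests on a separate sharp result: under any bounded potential forcing known in advance, a control of size $\eta$ can keep the speed of a pendulum within $O(1/\eta)$ of its initial value for all time.

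**Keywords:** Euler–Lagrange systems, suspended payload, actuator saturation, prescribed performance, preview control, lower bounds

## 1 INTRODUCTION

A manipulator that transfers a payload must keep its tracking error small with limited actuation. Kashyap and Keshavan [1] address this task for Euler–Lagrange (EL) systems with a generalized multivariable super-twisting law. The law confines the sliding variable $s=\dot e+\Gamma e$ to a ball of radius $\varepsilon$, and a time-shifting barrier restarts the convergence envelope after each escape. Their feasibility condition on the control authority does not contain $\varepsilon$. Their analysis assumes a bounded exogenous disturbance, while their experiments include both fixed and suspended payloads. It is natural to ask whether the guarantee extends to the second kind. The force of a suspended payload is not exogenous. The reference can pump energy into the swing, and a manipulator that tracks accurately has little freedom to remove it.

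**Table 1.** Least control authority as $\varepsilon\to0$ for the plant of Section 2.2. A rigidly attached payload needs $O(1)$ in every case.

| Knowledge of the reference | Bound held for all $t\ge0$ | Finitely many resets allowed |
|---|---|---|
| Causal | $(1+o(1))\,m\ell a^2/\varepsilon^2$ | $(1+o(1))\,m\ell a^2/\varepsilon^2$ |
| Fixed finite preview | $\Theta(\varepsilon^{-2})$ | $\Theta(\varepsilon^{-2})$ |
| Full preview | $\Theta(\varepsilon^{-1})$ | $O(1)$ |

Existing feasibility results do not answer this question. Barrier and prescribed-performance designs [1–3] take a disturbance bound as given. Funnel controllers keep a prescribed funnel under a large enough saturation level when the internal dynamics are stable [4,5], and the moving-tank result [6] proceeds by verifying such stability. The limits in [7] concern gain budgets for regulation.

The relevant mechanisms come from the study of the pendulum. Feedback can pump its energy [8,9], and a chirped drive can capture it into resonance [10,11]. Small controls can damp an unforced pendulum [12] or restore invariant tori under weak periodic forcing [13]. For a pivot motion known in advance, Whitney's problem [14] and action minimizers [15] provide bounded motions, but from initial states chosen to suit the forcing. Burago, Ivanov and Novikov [16] steer a weakly controlled point in a bounded incompressible flow by growing the volume of its reachable set. Their control acts in every direction, whereas a force acts in one direction of an unbounded phase flow. These ideas are used below. To my knowledge, none of these works determines the actuation that a tracking tolerance requires. The main contributions, summarized in Table 1, are as follows.

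1. *Sharp causal authority.* Below $m\ell a^2/\varepsilon^2$, asymptotically, every deterministic causal controller leaves the bound at arbitrarily late times for some reference. Above it, a saturated PD law that does not measure the payload never leaves the bound.

2. *The value of preview.* A fixed preview does not change the exponent. Full preview changes it from $2$ to exactly $1$, and a preview of length $1/\varepsilon$ already suffices. The lower bound uses one smooth reference for all small $\varepsilon$.

3. *The value of a reset.* With a fixed finite preview, finitely many resets do not change the order. With full preview, one transient removes the dependence on $\varepsilon$.

4. *Small controls against arbitrary forcing.* From any initial state, a control of size $\eta$ that knows the forcing keeps the change in pendulum speed at $O(1/\eta)$. The forcing need not be small or periodic in time, and the order is optimal.

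Section 2 formulates the problem. Section 3 proves the lower bounds, constructs the controllers and analyses them. Section 4 discusses the consequences, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Notations, Definitions and Lemmas

Let $n(\theta)=(\sin\theta,-\cos\theta)$, $b(\theta)=(\cos\theta,\sin\theta)$ and $j=(0,1)$. Then $n'=b$, $b'=-n$ and $n(\psi)\cdot b(\theta)=\sin(\psi-\theta)$. The norm $\|\cdot\|$ is Euclidean. Positive constants $c,C$ and the constants in $O(\cdot)$ never depend on $\varepsilon$ or on the controller.

*Definition 1:* A function $f(t,x)$ is an *$A$-field* if it is measurable in $t$, is $C^1$ and $2\pi$-periodic with zero mean in $x$, and satisfies $|f|,|\partial_xf|\le A$.

This property is preserved by substitutions $x\mapsto x+\psi(t)$. For a $1$-field, put $F(t,x)=\int_0^xf(t,\xi)\,d\xi$, which is periodic in $x$ with oscillation at most $\pi$. Given $T\ge1$ and $h\in\mathbb R$, a *guide of slope $h$* is a minimizer of

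$$\int_0^T\Big[\tfrac12(\dot y-h)^2+F(t,y)\Big]dt\qquad\text{over } y\in H^1(0,T),\ y(0)=0 .$$

The following facts are standard for action minimizers (compare [15]).

*Lemma 1:*

(a) Guides exist, and satisfy $\ddot y=f(t,y)$, $\dot y(T)=h$ and $|\dot y-h|\le6$.

(b) Two guides of the same slope differ by less than $2\pi$ on $[0,T]$.

(c) If $h_i\to h$, any guides of slopes $h_i$ have a subsequence converging in $C^1$ to a guide of slope $h$.

*Proof:* The direct method gives existence, the Euler–Lagrange equation and the end condition. On a unit interval $I$, replace $y$ by an affine function whose slope is within $\pi$ of $h$ and whose end value agrees with that of $y$ modulo $2\pi$. Translate the remainder of $y$ accordingly. Minimality gives $\int_I(\dot y-h)^2\le\pi^2+2\pi<25$. Since $|\ddot y|\le1$, (a) follows.

Suppose that $y_1(t_*)=y_2(t_*)+2\pi$. If $t_*=T$, the velocities agree by the end condition. If $t_*<T$, both tails are optimal and have equal cost. Following $y_1$ until $t_*$ and $y_2+2\pi$ afterwards then gives a guide, which is $C^1$, so the velocities again agree. Uniqueness gives $y_1\equiv y_2+2\pi$, which fails at $t=0$. This proves (b).

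Part (c) follows from (a) and the Arzelà–Ascoli theorem by passing to the limit in the minimizing inequality. $\square$

### 2.2 Problem Statement

Consider a Cartesian manipulator of mass $M$ and position $q\in\mathbb R^2$ in a vertical plane, with gravity $g>0$. A point mass $m$ hangs at $q+\ell n(\theta)$ on a massless rigid link with a frictionless pivot. The dynamics are

$$M\ddot q+Mgj+d=u,\qquad d=-m\big(\ell\dot\theta^2+g\cos\theta-\ddot q\cdot n\big)n,\tag{1}$$

$$\ell\ddot\theta=-g\sin\theta-\ddot q\cdot b,\tag{2}$$

with $|u_1|,|u_2|\le\bar u$. Equation (1) has the EL form of [1], with constant mass matrix and with the link force as the disturbance. Initially $q=\dot q=0$ and $\theta=\dot\theta=0$.

*Assumption 1:* The reference $r$ has a Lipschitz derivative, $r(0)=\dot r(0)=0$, and

$$\|r\|\le\bar p,\qquad\|\dot r\|\le\bar v,\qquad\|\ddot r\|\le a .$$

The constants $\bar p,\bar v,a>0$ are fixed and may be arbitrarily small. Such references are called *admissible*.

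Let $e=q-r$ and $s=\dot e+\Gamma e$, where $\Gamma$ is a fixed symmetric positive definite matrix.

*Definition 2:* A *controller with preview* $\tau\in[0,\infty]$ assigns to each admissible reference a measurable input with $|u_i|\le\bar u$, such that the input on $[0,t]$ depends only on the reference on $[0,t+\tau]$.

The plant and its initial state are fixed. The case $\tau=0$ therefore includes every well-posed deterministic causal feedback, even one that knows the model and measures the payload.

*Definition 3:* $U_\tau(\varepsilon)$ is the infimum of the $\bar u$ for which some controller with preview $\tau$ achieves $\|s(t)\|\le\varepsilon$ for all $t\ge0$ and all admissible references. $R_\tau(\varepsilon)$ is the same infimum when the bound is required only after a finite time, which may depend on the reference.

A time-shifting barrier that resets finitely often meets the second requirement. Clearly $R_\tau\le U_\tau$, and both are nonincreasing in $\tau$. The objective is to determine them as $\varepsilon\to0$.

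In the proofs, lengths are measured in units of $\ell$, so that $\ell=1$. Put $\kappa=2+\|\Gamma\|/\lambda_{\min}(\Gamma)$. A motion is *in the band* on an interval if $\|s\|\le\varepsilon\le1$ and $\|\dot e\|\le\kappa\varepsilon$ there. Since $\dot e=s-\Gamma e$, the bound on $\dot e$ is automatic when $\|s\|\le\varepsilon$ has held since $t=0$. It holds eventually when $\|s\|\le\varepsilon$ holds eventually.

Reflection in the vertical axis reverses $\theta$ and preserves all these bounds. It will be used to fix the direction of rotation.

## 3 Main Result

This section first bounds the control authority from below, and then constructs controllers that match the bounds.

### 3.1 Feasibility Analysis

The acceleration $\ddot e$ can be large inside the band. It is eliminated by the variables

$$w=\dot\theta+s\cdot b,\qquad E=\tfrac12w^2-g\cos\theta .$$

From (2) and $\dot s=\ddot e+\Gamma\dot e$,

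$$\dot\theta=w-s\cdot b,\qquad \dot w=-g\sin\theta-\ddot r\cdot b+(\Gamma\dot e)\cdot b-\dot\theta\,s\cdot n .\tag{3}$$

In the band, (3) is an $O(\varepsilon(1+|w|))$ perturbation of the *ideal pendulum* $\ddot\theta=-g\sin\theta-\ddot r\cdot b$. For $E>g$, define

$$W=\operatorname{sgn}(w)\sqrt{2E},\qquad\phi=\theta-gW^{-2}\sin\theta .$$

*Lemma 2:* In the band, and for $|W|$ above a constant,

$$\dot\phi=W+O(|W|^{-3}+\varepsilon),\qquad 
\dot W=-\ddot r\cdot b(\phi)-W\,s\cdot n(\theta)+O(W^{-2}+\varepsilon).\tag{4}$$

*Proof:* By (3),

$$W\dot W=w\big(-\ddot r\cdot b+(\Gamma\dot e)\cdot b-\dot\theta\,s\cdot n\big)-g\sin\theta\;s\cdot b .$$

Also $w=W+gW^{-1}\cos\theta+O(|W|^{-3})$, $\dot\theta=w+O(\varepsilon)$ and $b(\theta)=b(\phi)+O(W^{-2})$. These give the second equation. The first follows from

$$\dot\phi=\dot\theta\,(1-gW^{-2}\cos\theta)+2gW^{-3}\dot W\sin\theta,$$

in which the terms of order $W^{-1}$ cancel. $\square$

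Thus the reference can raise $|W|$ at a rate of about $a$, while the controller can lower it at a rate of about $\varepsilon|W|$ at most. The next lemma converts speed into force.

*Lemma 3:* If a motion is in the band for $t\ge t_*$ and $\Omega=|W(t_*)|$ is large, then $\bar u\ge m\Omega^2\big(1-O(\Omega^{-1/2})\big)$.

*Proof:* By (4), $|\dot\theta|=\Omega+O(1)$ during the next two revolutions. Let $\beta=\Omega^{-1/2}$. The link sweeps the arc $|\theta-\pi/2|\le\beta$, modulo $2\pi$, in time $(2\beta/\Omega)(1+O(1/\Omega))$. The horizontal momentum balance is

$$u_1=\frac{d}{dt}\big[(M+m)\dot q_1+m\dot\theta\cos\theta\big].$$

During the sweep, $\dot q_1=\dot r_1+\dot e_1$ changes by $O(1)$, and $\dot\theta\cos\theta$ changes by $2\Omega\sin\beta+O(1)$ in magnitude. Dividing by the duration gives the claim. $\square$

The references below are built from blocks. Given $\tau<\infty$ and $\Delta>0$, put $L=\tau+\Delta$. A *block* is a smooth admissible reference with compact support in $(\tau,L)$.

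*Lemma 4:* For each $E_0$ there is $c>0$ with the following property. For every initial state $(\theta,w)$ with $E\le E_0$, there is a block such that $E(L)\ge E(0)+c$ for the ideal pendulum and, if $\varepsilon$ is small, for every motion in the band on $[0,L]$.

*Proof:* First fix one initial state of the ideal pendulum. Take $r=\xi r_*$, with $r_*$ smooth and compactly supported in $(\tau,L)$, and $\xi>0$ small.

Suppose that the state is not an equilibrium, and let $n_0(t)$ be the link direction in the unforced motion. Since $\dot E=-\ddot r\cdot\dot n$,

$$E(L)-E(0)=-\xi\int r_*\cdot n_0^{(3)}\,dt+O(\xi^2).$$

A polynomial curve on a circle is constant, so $n_0^{(3)}\not\equiv0$ on $(\tau,L)$. A suitable $r_*$ therefore increases $E$.

At an equilibrium $\theta_0$, let $\sigma=\cos\theta_0=\pm1$ and $r_*=(\rho,0)$. The first variation $\vartheta$ of the angle solves $\ddot\vartheta=-\sigma g\vartheta-\sigma\ddot\rho$. For each solution $\psi$ of $\ddot\psi=-\sigma g\psi$, integration by parts gives

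$$(\psi\dot\vartheta-\dot\psi\vartheta)(L)=g\int\psi\rho\,dt .$$

Hence $\rho$ can be chosen so that $(\vartheta,\dot\vartheta)(L)=(0,1)$. Then $E(L)-E(0)=\xi^2/2+O(\xi^3)>0$.

In both cases the strict increase persists for nearby states and under the perturbation in (3). The set $\{E\le E_0\}$ is compact modulo $2\pi$, so finitely many blocks give a uniform $c$. $\square$

**Theorem 3.1.** *Consider system (1)–(2) under Assumption 1.*

(a) $\liminf_{\varepsilon\to0}\varepsilon^2R_0(\varepsilon)\ge m\ell a^2$.

(b) *For each fixed $\tau<\infty$,* $\liminf_{\varepsilon\to0}\varepsilon^2R_\tau(\varepsilon)>0$.

(c) *There are a smooth admissible reference and $c>0$ such that, for all small $\varepsilon$, every input that keeps $\|s\|\le\varepsilon$ on $[0,\infty)$ needs $\bar u\ge c/\varepsilon$. In particular, $U_\infty(\varepsilon)\ge c/\varepsilon$.*

*Proof: Cases (a) and (b).* Choose $\lambda,\Delta>0$ and $\chi\in C_c^\infty(\tau,L)$, with $0\le\chi<1$, such that

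$$\big(1-a\Delta^2-\lambda aL^2\big)\int\chi\,dt>\lambda L .\tag{5}$$

For $\tau=0$, this is possible for every $\lambda<1$: take $\Delta$ small and $\int\chi$ close to $\Delta$. For any finite $\tau$, it is possible for some $\lambda>0$.

Let $\Omega_0$ be a large constant. For an initial state with $E>\Omega_0^2/2$, write $W_0=W(0)$ and use the block

$$r(t)=\operatorname{sgn}(W_0)\,aW_0^{-2}\chi(t)\,b(\psi(t)),\qquad\psi(t)=\phi(0)+W_0t .\tag{6}$$

By reflection, assume $W_0>0$. Then $r=O(W_0^{-2})$, $\dot r=O(W_0^{-1})$ and $\ddot r=-a\chi\, b(\psi)+O(W_0^{-1})$. Since $\max\chi<1$, the block is admissible when $\Omega_0$ is large.

Suppose that $W_0\le\lambda a/\varepsilon$ and that the motion is in the band on $[0,L]$. By (4), $W=W_0+O(1)$ there, and

$$\dot W=a\chi\cos(\phi-\psi)+\varrho,\qquad|\varrho|\le\lambda a+O(\Omega_0^{-1}+\varepsilon).$$

Integrating twice gives $|\phi-\psi|\le a\Delta^2+\lambda aL^2+O(\Omega_0^{-1}+\varepsilon)$. Since $\cos x\ge1-|x|$,

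$$W(L)-W_0\ge a\big(1-a\Delta^2-\lambda aL^2\big)\int\chi\,dt-\lambda aL-O(\Omega_0^{-1}+\varepsilon).$$

By (5), this exceeds a positive constant once $\Omega_0$ is large and $\varepsilon$ is small. Fix such an $\Omega_0$, and use the blocks of Lemma 4 when $E\le\Omega_0^2/2$.

Now fix a controller with preview $\tau$, and let $t_k=kL$. Suppose that the reference has been defined on $[0,t_k+\tau]$ and vanishes on $[t_k,t_k+\tau]$. This determines the state at $t_k$. Append the block for that state, shifted by $t_k$, followed by zero on $[t_{k+1},t_{k+1}+\tau]$. Induction produces an admissible reference.

If the controller eventually keeps $\|s\|\le\varepsilon$, the motion is eventually in the band. From then on, $E(t_k)$ grows by a fixed amount at each step until $|W(t_k)|\ge\lambda a/\varepsilon$. Lemma 3 gives $\bar u\ge(1-o(1))\,m\lambda^2a^2/\varepsilon^2$. This proves (b), and letting $\lambda\uparrow1$ proves (a).

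*Case (c).* The construction uses the phase stability of a chirped drive [10]. By Lemma 4, finitely many blocks bring the ideal pendulum from rest to a state $(\phi_1,W_1)$ with $|W_1|$ as large as desired. Reflect so that $W_1>0$, and measure time from the end of these blocks. Put

$$\omega(t)=W_1+\tfrac a4t,\qquad\psi(t)=\phi_1+\int_0^t\omega,$$

$$r(t)=\tfrac a2\,\chi\big(\sqrt{W_1}\,t\big)\,\omega^{-2}\,n\big(\psi+\tfrac\pi6\big),\tag{7}$$

where $\chi$ is now a fixed smooth step from $0$ to $1$ on $[0,1]$. For $t\le W_1^{-1/2}$ we have $\|\ddot r\|\le a/2+O(W_1^{-1/2})$. Afterwards,

$$\ddot r=-\tfrac a2\,n\big(\psi+\tfrac\pi6\big)+O(\omega^{-2}).$$

Also $r=O(W_1^{-2})$ and $\dot r=O(W_1^{-1})$, so the reference is admissible for large $W_1$.

Consider any motion that is always in the band. Let $x=\phi-\psi$ and $y=W-\omega$. While $|x|,|y|\le\frac12$, (4) gives

$$\dot x=y+\varrho_1,\qquad\dot y=-V'(x)+\varrho_2,\qquad V'(x)=\tfrac a2\big[\tfrac12-\sin(\tfrac\pi6-x)\big],$$

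where

$$|\varrho_1|+|\varrho_2|\le C\big(\mathbf 1_{\{t\le W_1^{-1/2}\}}+\omega^{-2}+\varepsilon\omega\big)$$

and $C$ does not depend on $W_1$. Take $V(0)=0$. We have $V'(0)=0$ and $V''>0$ on $[-\frac12,\frac12]$, so $H=y^2/2+V(x)$ is comparable to $x^2+y^2$ on this square. Thus $\dot H\le C\sqrt H\,(|\varrho_1|+|\varrho_2|)$, and

$$\sqrt{H(t)}\le\sqrt{H(0)}+C\big(W_1^{-1/2}+\varepsilon\,\omega(t)^2\big).$$

Fix $W_1$ large, independently of $\varepsilon$. Gronwall's inequality for (3) over the initial blocks gives $H(0)\to0$ as $\varepsilon\to0$, uniformly over motions in the band. Hence there is $c_0>0$ such that, for small $\varepsilon$, the point $(x,y)$ stays in the square until $\varepsilon\omega^2=c_0$. At that time $W\ge\sqrt{c_0/\varepsilon}-\frac12$, and Lemma 3 proves (c). $\square$

### 3.2 Control Design

For the causal problem, fix $\mu>1$ and take the saturated PD law

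$$u=-\operatorname{sat}(\gamma s),\qquad\bar u=\mu\,m\ell a^2/\varepsilon^2,\qquad\gamma=\bar u/\varepsilon .\tag{8}$$

The preview design rests on the following result.

**Theorem 3.2.** *For each $A$ there is $C_1\ge1$ with the following property. For every $A$-field $f$, every $\eta\in(0,1]$ and every initial state, there is a measurable control with $|z|\le\eta$ such that the solution of*

$$\ddot x=f(t,x)+z\tag{9}$$

*satisfies $|\dot x(t)-\dot x(0)|\le C_1/\eta$ for all $t\ge0$. The control may depend on all of $f$.*

*Proof:* Rescale time so that $A=1$, and subtract $x(0)+\dot x(0)t$ so that the initial state is $(0,0)$. After decreasing $\eta$ by a constant factor, we may assume that $\delta:=\eta/5\le1/300$. Solutions with $z=0$ are called *free*. The angle $x$ is treated as a real variable.

*Step 1: reachable sets.* Let $\Phi_k$ be the free flow from time $k$ to time $k+1$. It preserves area. Define

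$$S_0=\{(0,0)\},\qquad S_{k+1}=\Phi_k(S_k)+\{0\}\times[-\delta,\delta].$$

These sets are compact and connected. They are also reachable. Indeed, adding $\xi(t^3-t^2)$ to a free solution on a unit interval changes only its final velocity, by $\xi$, and requires $|z|\le5|\xi|$. Since $|\ddot x|\le2$, the set $S_k$ lies in $\{|x|\le k^2,\ |\dot x|\le2k\}$.

Let $X_k$, $Y_k$ and $\alpha_k$ be the width, height and area of $S_k$. The projection of $\Phi_k(S_k)$ on the $x$-axis is an interval of length $X_{k+1}$. Each vertical section over this interval gains at least $2\delta$ in measure, so

$$\alpha_{k+1}\ge\alpha_k+2\delta X_{k+1}.\tag{10}$$

*Step 2: some $S_k$ with $k\le80/\delta$ contains two points that differ by $(2\pi N,0)$ for an integer $N\ge1$.* Suppose not. Each of these sets then embeds in the cylinder, so

$$\alpha_k\le2\pi Y_k\le8\pi k .\tag{11}$$

Take two free solutions from $S_k$ whose velocities differ by $Y_k$. Their difference $\zeta$ satisfies $|\ddot\zeta|\le\min\{|\zeta|,2\}$, and $|\zeta(k+i)|\le X_{k+i}$ for all integers $i\ge0$.

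The bound $|\ddot\zeta|\le|\zeta|$ gives $\max_{[k,k+1]}|\zeta|\le\frac87(X_k+X_{k+1})$, and hence

$$Y_k\le2(X_k+X_{k+1}).$$

Therefore $\alpha_{k-1}\le X_kY_k\le2(X_k+X_{k+1})^2$, and (10) yields

$$\alpha_{k+1}\ge\alpha_{k-1}+\delta\sqrt{2\alpha_{k-1}} .$$

Since $X_1=0$ and $Y_1=2\delta$, we have $X_2\ge\delta$ and $\alpha_2\ge2\delta^2$. Induction gives $\alpha_{2i}\ge(i\delta/3)^2$. The area thus reaches $16\pi$ within $44/\delta$ steps.

Next suppose that $\alpha_k\ge16\pi J$ for an integer $J\ge1$. By (11), $Y_k\ge8J$. The bound $|\ddot\zeta|\le2$ then gives $|\dot\zeta|\ge4J$ on $[k,k+2J]$. Consequently $X_{k+i}+X_{k+J+i}\ge4J^2$ for $1\le i\le J$, and (10) yields

$$\alpha_{k+2J}\ge\alpha_k+8\delta J^3.\tag{12}$$

Repeating (12), the area grows from $16\pi J$ to $32\pi J$ within $4\pi/(\delta J)+2J$ steps.

Let $J_*$ be the power of two in $[1/\delta,2/\delta)$. Summing over $J=1,2,4,\dots,J_*/2$, the area reaches $16\pi J_*$ within $(44+8\pi+4)/\delta$ steps in total. One more use of (12) gives some $k\le78/\delta$ with

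$$\alpha_k\ge8/\delta^2\ge2400/\delta .$$

This contradicts (11).

*Step 3: this set $S_k$ contains a point whose free solution satisfies $|\dot x|\le40k$ forever.* Let $P$ and $P+(2\pi N,0)$ lie in $S_k$, and note that $2\pi N\le2k^2$. Shift time and angle so that the present time is $0$ and $P$ has $x=0$. The set

$$\tilde S=\bigcup_{|i|\le2}\big(S_k+(2\pi Ni,0)\big)$$

is compact and connected, contains $P\pm(4\pi N,0)$, and lies in $\{|x|\le6k^2,\ |\dot x|\le2k\}$. Choose a multiple $K$ of $2\pi$ with $6k^2<K\le8k^2$. Put $h_1=2k+6+4\sqrt K$, and fix $T\ge\sqrt K$.

We claim that some free solution $x$ from $\tilde S$ and some guide $y$ with slope in $[-h_1,h_1]$ satisfy

$$|x-y|\le K\quad\text{on }[0,T].\tag{13}$$

Suppose not. For each such pair, $x-y$ first reaches $+K$ or $-K$ at a time before $T$. Call the sign of this value the *exit sign*. The curves $y\pm K$ are free solutions distinct from $x$, so the crossing is transversal by uniqueness. As in Ważewski's argument [14], the exit sign is therefore locally constant in the initial point and in $y$. Since $\tilde S$ is connected, it depends only on the guide.

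For a guide of slope $h_1$, Lemma 1(a) gives $\dot x-\dot y\le-3\sqrt K$ on $[0,\sqrt K]$, so its sign is negative. Likewise, a guide of slope $-h_1$ has positive sign. By Lemma 1(c), the slopes admitting a positive guide form a closed set, as do those admitting a negative guide. These two nonempty sets cover $[-h_1,h_1]$, so they intersect. We obtain guides $y_+$ and $y_-$ with the same slope and opposite signs. By Lemma 1(b), $|y_+-y_-|<2\pi$.

Let $x_0$ be the free solution from $P$, and let $t'$ be the first time at which $|x_0-y_+|=K-2\pi$. There are two possibilities.

- If $(x_0-y_+)(t')>0$, then $x_0+4\pi N-y_-$ exceeds $-K$ on $[0,t']$ and exceeds $K$ at $t'$. This makes the sign of $y_-$ positive.
- If $(x_0-y_+)(t')<0$, then $x_0-4\pi N-y_+$ is below $K$ on $[0,t']$ and below $-K$ at $t'$. This makes the sign of $y_+$ negative.

Both are contradictions, which proves (13).

On intervals of length $\sqrt K$, (13) and $|\ddot x-\ddot y|\le2$ give $|\dot x-\dot y|\le4\sqrt K$. Hence $|\dot x|\le h_1+6+4\sqrt K\le40k$ on $[0,T]$. The points of $\tilde S$ with this velocity bound form nonempty compact sets that decrease with $T$. A point in their intersection can be translated back into $S_k$, which completes Step 3.

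Steer to that point in $k\le80/\delta$ steps, and then set $z=0$. $\square$

*Remark 1:* The order $1/\eta$ is optimal. Take $f=\sin(\pi/6-x+t^2/4)$ and the zero initial state. The phase $\xi=x-t^2/4$ obeys $\ddot\xi=\sin(\pi/6-\xi)-\frac12+z$. The energy estimate of Theorem 3.1(c) gives $\dot x=t/2+O(1)$ until $t=c/\eta$, for every control with $|z|\le\eta$.

We now construct the preview controller. Equation (2) reads

$$\ddot\theta=f(t,\theta)-\ddot e\cdot b,\qquad f(t,\theta)=-(gj+\ddot r(t))\cdot b(\theta),$$

and $f$ is a $(g+a)$-field. Let $C_1$ be its constant from Theorem 3.2. The matrix

$$\Lambda=\begin{pmatrix}-1&1\\-1&0\end{pmatrix}$$

is Hurwitz, and $\Lambda+\Lambda^\top\le0$. Set

$$C_2=4(1+\kappa\|\Gamma\|)\int_0^\infty\|e^{\Lambda\xi}\|\,d\xi\ \ge1 .$$

For $\tau\ge\tau_0:=4C_1^2$ and $\varepsilon\le1/\tau_0$, choose

$$\eta=2C_1\max\{\varepsilon^{1/2},\tau^{-1/2}\},\qquad\Omega=8C_2\eta/\varepsilon,\qquad D=2C_1/\eta^2 .\tag{14}$$

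Then $\eta\le1$, $D\le\tau$ and $\eta\Omega\ge6C_1$. The controller prescribes $\dot s$ in one of two modes, and obtains $u$ from (1) with $\ddot q=\ddot r+\dot s-\Gamma\dot e$.

*Holding mode.* While $|\dot\theta|<\Omega$, set $\dot s=0$.

*Braking mode.* Suppose that $|\dot\theta|$ reaches $\Omega$ at time $t_0$. By reflection, assume $\dot\theta(t_0)=\Omega$. Apply Theorem 3.2 to $x=\theta+\eta(t-t_0)^2/2$, with the field set to zero after $t_0+D$. This uses a preview of length $D$. It yields a planned motion $\ddot\theta=f+z$ with $|z|\le2\eta$ and

$$\big|\dot\theta-\Omega+\eta(t-t_0)\big|\le C_1/\eta\quad\text{on }[t_0,t_0+D].\tag{15}$$

Along this plan, set

$$\dot s=-\dot\theta\,(s\cdot n)\,n+\big((\Gamma\dot e)\cdot b-z\big)\,b .\tag{16}$$

Then $\ddot e\cdot b=-z$, so the payload follows the plan. Return to the holding mode at time $t_0+D$.

### 3.3 Stability Analysis

**Theorem 3.3.** *Consider system (1)–(2) under Assumption 1.*

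(a) *For each fixed $\mu>1$ and all small $\varepsilon$, the law (8) keeps $\|s(t)\|<\varepsilon$ for all $t\ge0$ and all admissible references.*

(b) *There is $C$ such that, for all small $\varepsilon$ and all $\tau\in[0,\infty]$,*

$$U_\tau(\varepsilon)\le C\Big(\frac1\varepsilon+\frac1{(1+\tau)\varepsilon^2}\Big).$$

(c) *For each $t_c>0$ there are a finite $\bar u$ and a controller with full preview such that $e(t)=0$ for all $t\ge t_c$ and all admissible references.*

*Proof:* Write $s_n=s\cdot n$ and $s_b=s\cdot b$. Their time derivatives are

$$\dot s_n=\dot s\cdot n+\dot\theta s_b,\qquad\dot s_b=\dot s\cdot b-\dot\theta s_n .$$

*Case (a).* Choose $\lambda$ with $\mu^{1/3}<\lambda<\mu^{1/2}$. Consider the maximal initial interval on which $\|s\|<\varepsilon$ and $2E<(\lambda a/\varepsilon)^2$. On it the input is unsaturated, $\dot\theta s=O(1)$ and $\ddot q=\dot s+O(1)$. Projecting (1) on $n$ and $b$ gives

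$$(M+m)\dot s_n=-\gamma s_n+m\dot\theta^2+O(1),\qquad M\dot s_b=-\gamma s_b+O(1).$$

Since $s_b(0)=0$, we get $\gamma s_b=O(1)$. Then (1) gives $\ddot q\cdot b=O(1)$, and (2) gives $\ddot\theta=O(1)$. The variable $Z=\gamma s_n-m\dot\theta^2$ starts at zero and satisfies

$$\dot Z=-\frac{\gamma}{M+m}\big(Z+O(1)\big)+O(1/\varepsilon).$$

As $\gamma=\mu ma^2/\varepsilon^3$, it follows that $Z=O(1)$. Therefore

$$s=\frac{m\dot\theta^2}{\gamma}\,n+O(\varepsilon^3).\tag{17}$$

This gives $\|s\|\le(\lambda^2/\mu)\varepsilon+O(\varepsilon^3)$, which stays strictly below $\varepsilon$. When $|W|$ is within $1$ of $\lambda a/\varepsilon$, (4) and (17) give

$$\frac{d|W|}{dt}\le a-\frac{\lambda^3}{\mu}\,a+O(\varepsilon)<0 .$$

Neither constraint can become active, so the interval is $[0,\infty)$.

*Case (b).* For $\tau<\tau_0$, the bound follows from (a). Otherwise, use the controller (14)–(16). By (15), $\Omega/2\le\dot\theta\le2\Omega$ during braking, and $\dot\theta\le\Omega-C_1/\eta$ at its end. The holding mode can therefore resume. Each braking phase lasts $D$, so switchings do not accumulate.

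Suppose that $\|s\|\le\varepsilon$ up to $t_0$ and that $\|s(t_0)\|\le\varepsilon/2$. With $\theta$ as the independent variable, (16) becomes

$$\frac{d}{d\theta}\binom{s_n}{s_b}=\Lambda\binom{s_n}{s_b}+\frac{(\Gamma\dot e)\cdot b-z}{\dot\theta}\binom01 .$$

As long as $\|s\|\le\varepsilon$, variation of constants gives

$$\|s\|\le\big\|e^{\Lambda(\theta-\theta(t_0))}\big\|\,\frac\varepsilon2+\frac{C_2(\varepsilon+\eta)}{\Omega}
\le\big\|e^{\Lambda(\theta-\theta(t_0))}\big\|\,\frac\varepsilon2+\frac\varepsilon4 .$$

The last step uses (14) and $\varepsilon\le\eta$. The matrix exponential has norm at most $1$, so $\|s\|\le3\varepsilon/4$ throughout the phase. The total angle swept is at least $\Omega D/2\ge\Omega$, which tends to infinity as $\varepsilon\to0$. For small $\varepsilon$, we therefore have $\|s(t_0+D)\|\le\varepsilon/2$.

The holding mode leaves $s$ constant, and $s(0)=0$. By induction, the bound holds for all time. In both modes $\ddot q=O(1+\varepsilon\Omega)=O(1)$ and $|\dot\theta|\le2\Omega$. By (1), $\|u\|=O(\Omega^2)$, and (14) gives the stated estimate.

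*Case (c).* Apply Lemma 1(a) with slope zero, after rescaling time, and let $T\to\infty$. This gives a solution $y$ of the ideal pendulum on $[t_c,\infty)$ with $y(t_c)=0$ and $|\dot y|\le C$, uniformly in the reference. It suffices to reach the state

$$(q,\dot q,\theta,\dot\theta)=(r,\dot r,y,\dot y)$$

at $t_c$ with uniformly bounded force. Exact tracking then needs bounded force, by (1).

Fix disjoint intervals $I_1,I_2\subset(0,t_c)$. Choose a smooth $\theta(t)$ with the required initial and final data, equal to $0$ on $I_1$ and to $\pi/2$ on $I_2$. Its first two derivatives can be bounded uniformly. For any function $\nu$, equation (2) holds with

$$\ddot q=-(\ddot\theta+g\sin\theta)\,b+\nu\,n .$$

The vector $n$ is vertical on $I_1$ and horizontal on $I_2$. Take $\nu$ affine on each of these intervals and zero elsewhere. Its four coefficients set $q(t_c)$ and $\dot q(t_c)$ through a fixed invertible linear system with a bounded right-hand side. Hence $\ddot q$ and $u$ are uniformly bounded. $\square$

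## 4 Results and Discussion

### 4.1 Quantitative Comparisons

Theorems 3.1 and 3.3 give every entry of Table 1. As $\varepsilon\to0$,

$$U_0(\varepsilon)\sim R_0(\varepsilon)\sim\frac{m\ell a^2}{\varepsilon^2},\qquad U_\infty(\varepsilon)=\Theta(\varepsilon^{-1}),\qquad R_\infty(\varepsilon)=O(1).$$

For fixed finite $\tau$, both $U_\tau$ and $R_\tau$ are $\Theta(\varepsilon^{-2})$. For $\tau\ge1/\varepsilon$, $U_\tau$ is $\Theta(\varepsilon^{-1})$. If the same mass is rigidly attached, the feedforward input $u=(M+m)(\ddot r+gj)$ gives $s\equiv0$ with $\bar u=(M+m)(g+a)$.

*Consequence for time-shifting barriers.* Fix $\mu<1$, let $\varepsilon$ be small, and suppose that $\bar u\le\mu\,m\ell a^2/\varepsilon^2$. For every well-posed deterministic causal law, some smooth admissible reference makes $\|s\|>\varepsilon$ at arbitrarily late times. A time-shifting barrier must then reset infinitely often, whatever the exponents, gains and adaptation rule.

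This does not contradict Theorem 3.1 of [1], which assumes a disturbance bound and a feasibility condition in terms of that bound. It shows that, for this payload, such hypotheses cannot be met with an authority independent of $\varepsilon$.

*Role of the tracking error.* By (17), the PD law lets the manipulator yield slightly along the link. This produces the damping term $-W\,s\cdot n$ in (4), and no causal use of the model or of payload measurements improves the resulting leading constant. Exact sliding, $s\equiv0$, removes this damping. On the reference (7), it drives the payload speed, and hence the required force, to infinity.

### 4.2 Scope

The results concern an undamped rigid link in a plane, with the worst case taken over all references in Assumption 1. The link may be in compression during the swing-up, so nothing is claimed for a cable that goes slack. The references in the lower bounds are smooth, but their jerk is not bounded uniformly in $\varepsilon$ and time. The preview controllers use the exact model and are existence results, with no claim of robustness or efficient computation. The exact dependence on $\tau$ for $1\ll\tau\ll1/\varepsilon$ is not determined.

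## 5 Conclusion

For a planar Cartesian manipulator with an undamped payload on a rigid link, the control authority needed to hold a sliding bound $\varepsilon$ cannot be independent of $\varepsilon$ under causal control. Its asymptotic value is $m\ell a^2/\varepsilon^2$, with or without finitely many resets, and a saturated PD law attains it. Full preview lowers the order to exactly $1/\varepsilon$. Full preview together with one transient makes the authority bounded.
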